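\documentclass[12pt,draftclsnofoot,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\M}{\mathcal{M}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\G}{\mathbf{G}}
\newcommand{\Hs}{\mathbf{H}}
\newcommand{\Dv}{\mathcal{D}}

\begin{document}

\title{Attainable Orders of Convergence of the\\ Dual Riemannian Newton Method}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Newton-type estimation on a statistical manifold depends on the choice of an affine connection. Zhou, Yano and Sugiyama proved that their \emph{dual Riemannian Newton method} converges quadratically, and cubically when the $\alpha=1/3$ connection is applied to a potential-based objective on a dually flat manifold. We raise the order to any prescribed $m$, and we find the obstruction that appears when the geometry is fixed before the data are seen. For every smooth objective and every metric, we construct from $m$ derivatives of the objective a dual pair of connections for which the unchanged algorithm has order $m$. This order is optimal for that information. For every divergence, flat or not, the $1/3$-connection attains order $m$ with a polynomial retraction that does not depend on the target. We then prove a \emph{gap theorem}: for any regular statistical model and any data-independent connection, the geodesic Newton method has worst-case order two, has worst-case order three, or terminates in one step. Order three already forces a curved exponential family. For full exponential families and connections dualistic with respect to the Fisher metric, termination occurs exactly for products of Gaussian and inverse Gaussian families.
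\end{abstract}

\begin{IEEEkeywords}
Affine connection; exponential family; information geometry; order of convergence; Riemannian optimization
\end{IEEEkeywords}

\section{Introduction}

In Euclidean space, Newton's method converges quadratically to a nondegenerate minimizer. It converges faster when the objective is close to a quadratic function, and this property depends on the parametrization. On a manifold, the role of the parametrization is taken by an affine connection and a retraction~\cite{Smith,AMS}. Smith~\cite{Smith} proved quadratic convergence for the Levi-Civita connection and cubic convergence for the Rayleigh quotient. Manton~\cite{Manton} asked how a Newton method can be customized to a given family of objectives, and obtained cubic convergence in an example by removing the cubic Taylor term.

Parameter estimation supplies such a family, with one objective for each data set. Zhou, Yano and Sugiyama~\cite{ZYS} formulated a Newton method for an arbitrary dual pair of connections and proved that it converges locally quadratically~\cite[Theorem~V.1]{ZYS}. For the objectives $\psi(\theta)-\mathbf c^\top\theta$ on a dually flat manifold with potential $\psi$, they proved cubic convergence under the $1/3$-connection~\cite[Corollary~V.2]{ZYS}. The same connection is known in statistics for removing the expected third derivatives of the log-likelihood~\cite{Hougaard,Kass}. Omiya and Komaki~\cite{OK} showed that one gradient step along a mixture geodesic reaches the maximum likelihood estimate in an exponential family. To express that step in $\theta$, one must invert the gradient of $\psi$.

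Outside the geometric setting, iterations of arbitrary order go back to the series reversion of Schr\"oder~\cite{Schroeder,Traub}. In one variable, Gerlach~\cite{Gerlach} obtained such iterations as Newton's method for a modified function. These results do not say which orders a choice of connection can produce, or which statistical models admit a connection that is fast for all data at once. We study these two questions and obtain the following results.

\begin{enumerate}
\item For every objective, every metric and every $m\ge3$, an explicit dualistic structure gives the coordinate algorithm of~\cite{ZYS} order $m$. It uses $m$ derivatives of the objective at the current point, and no smooth rule does better with these derivatives (Theorem~\ref{thm:general}).

\item For every divergence and every $m\ge3$, the $1/3$-connection has order $m$ with a second-order retraction that is a polynomial of degree at most $m-1$. Neither depends on the target. Every other statistical connection for the same metric has worst-case order two (Theorem~\ref{thm:div}). The dually flat case with $m=3$ is the cubic convergence result of~\cite{ZYS}.

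\item On a regular linear space of objectives, we characterize the connections with cubic convergence. We prove that a geodesic Newton method of order four terminates in one step (Theorem~\ref{thm:gap}). This applies to maximum likelihood estimation in every regular model (Corollary~\ref{cor:models}).

\item For potential-based objectives, we determine the exact worst-case order for every potential and every statistical connection, both for the coordinate algorithm and for the geodesic one (Theorem~\ref{thm:flat}).
\end{enumerate}

The first two results rely on Schr\"oder's idea, and their new content is that the order is attained within the scheme of~\cite{ZYS}. The criterion for cubic convergence in the third is a counterpart of the condition that an affine immersion has parallel second fundamental form, for which the corresponding dimension bound is known~\cite{Vrancken}. The fourth uses Hildebrand's approach~\cite{Hildebrand} of reading the integrability condition of a fourth-order equation for $\psi$ as an identity in an algebra. His equation has the coefficient $1/2$ where ours has $5/9$, and it has different solutions. To our knowledge, the gap at order four and the classification are new.

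\section{Preliminaries}

Throughout, $\M$ is a connected manifold of dimension $n$, all objects are $C^\infty$, and all connections are torsion-free. In a chart $\xi$, we write $D^kf$ for the ordinary derivatives of $f$, $\G$ for the matrix of a metric $g=\langle\cdot,\cdot\rangle$, and $\Gamma(u,v)$ for the vector with components $\sum_{i,j}\Gamma_{ij}^ku_iv_j$. A bilinear form is also regarded as a map from vectors to covectors. Covariant derivatives are defined by
\[
\nabla^1f=df,\qquad \nabla^{k+1}f(u,\ldots)=(\nabla_u\nabla^kf)(\ldots).
\]
For $k\ge2$, the tensor $\nabla^kf$ is symmetric in its last two arguments. The other standard facts that we use are stated in the Appendix.

\begin{definition}[Statistical connection]
A connection $\nabla$ is \emph{statistical} for $g$ if its dual connection is also torsion-free. Equivalently~\cite{AN}, $\Gamma(u,v)=\Gamma^{\mathrm{LC}}(u,v)+\G^{-1}C(u,v,\cdot)$, where $\Gamma^{\mathrm{LC}}$ belongs to the Levi-Civita connection and $C$ is a totally symmetric tensor.
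\end{definition}

These are the connections considered in~\cite{ZYS}.

\begin{definition}[Divergence]
A \emph{divergence} is a function $\Dv(p\|q)$, defined near the diagonal of $\M\times\M$, such that $\Dv(\cdot\|q)$ has the minimum value $0$ at $q$ with positive definite Hessian.
\end{definition}

Let a prime denote differentiation in the second argument. Evaluated on the diagonal, the formulas
\begin{equation}\label{eq:eguchi}
g_{ij}=\partial_i\partial_j\Dv,\qquad
\Gamma^{(1)}_{ij,k}=-\partial_i\partial_j\partial'_k\Dv,\qquad
\Gamma^{(-1)}_{ij,k}=-\partial'_i\partial'_j\partial_k\Dv
\end{equation}
define a metric and a dual pair of statistical connections~\cite{Eguchi}. We put $\nabla^{(\alpha)}=\frac{1+\alpha}2\nabla^{(1)}+\frac{1-\alpha}2\nabla^{(-1)}$.

\begin{definition}[Second-order retraction]
A \emph{second-order retraction} for $\nabla$ is a smooth map $R$ from a neighborhood of the zero section of $T\M$ to $\M$ that has the coordinate expansion
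\[
R_\xi(\beta)=\xi+\beta-\tfrac12\Gamma(\beta,\beta)+O(\|\beta\|^3).
\]
\end{definition}

The exponential map of $\nabla$ is one example. Omitting the remainder in a given chart yields another, the \emph{coordinate retraction}.

\section{Dual Riemannian Newton method}

Given a connection $\nabla$ and a second-order retraction $R$, the Newton direction $X_p$ and the next iterate $N_f(p)$ are defined by
\begin{equation}\label{eq:newton}
\nabla^2f_p(X_p,\cdot)=-df_p,\qquad N_f(p)=R_p(X_p).
\end{equation}
For a statistical connection, the first equation is equivalent to $\mathrm{Hess}^*f(p)[X_p]=-\operatorname{grad}f(p)$ \cite[Proposition~III.3]{ZYS}, so \eqref{eq:newton} is Algorithm~1 of~\cite{ZYS}. We call it the \emph{geodesic method} when $R=\exp$. With the coordinate retraction it reads
\begin{equation}\label{eq:coord}
D^2f(\beta,\cdot)-Df\bigl(\Gamma(\beta,\cdot)\bigr)=-Df,\qquad
N_f(\xi)=\xi+\beta-\tfrac12\Gamma(\beta,\beta).
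\end{equation}
This is Algorithm~2 of~\cite{ZYS}, which we call the \emph{coordinate method}.

\begin{definition}[Order of convergence]
Let $p^\star$ be a nondegenerate minimizer of $f$, that is, a critical point with positive definite Hessian. Write $\xi^\star$ for its coordinates and $e=\xi-\xi^\star$. The method has \emph{order at least $m$} at $p^\star$ if
\[
N_f(\xi)-\xi^\star=O(\|e\|^m)\qquad(e\to0).
\]
It \emph{terminates in one step} if $N_f\equiv p^\star$ near $p^\star$. It has either property \emph{on a family} of objectives if it has the property at every nondegenerate minimizer of every member. The order is \emph{exactly} $m$ if it is at least $m$ but not at least $m+1$.
\end{definition}

These notions do not depend on the chart in which the error is measured. The order on a family is a worst-case order. If the order is at least $m\ge2$, then every sufficiently small ball around $\xi^\star$ is invariant, and the iterates converge with $\|e_{k+1}\|\le\mathrm{const}\cdot\|e_k\|^m$.

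\section{Theoretical properties}

This section prepares three tools: a formula for the leading error term, a criterion for termination, and an algebraic lemma on potentials.

\subsection{The leading error term}

We refine the covariant Taylor argument of Smith~\cite{Smith} so that it gives the leading term at every order.

\begin{proposition}\label{prop:error}
Let $p^\star$ be a nondegenerate minimizer of $f$ with Hessian $\Hs$, and let $m\ge2$. The geodesic method has order at least $m$ at $p^\star$ if and only if
\begin{equation}\label{eq:vanish}
\nabla^{j+1}f_{p^\star}(v,\ldots,v,\cdot)=0\qquad\text{for all }v\text{ and all }2\le j<m.
\end{equation}
In that case,
\begin{equation}\label{eq:error}
N_f(\xi)-\xi^\star=\frac{m-1}{m!}\,\Hs^{-1}\nabla^{m+1}f_{p^\star}(e,\ldots,e,\cdot)+O(\|e\|^{m+1}).
\end{equation}
\end{proposition}

\begin{proof}
Assume \eqref{eq:vanish}. For small $v$, let $\gamma(t)=\exp_{p^\star}(tv)$, $p=\gamma(1)$ and $Z=\dot\gamma(1)$. Let $\tau$ be the parallel transport along $\gamma$ from $p^\star$ to $p$, and put $\omega(v)=df_p\circ\tau$. The map $\omega$ is smooth, and the $j$th derivative of $\omega(tv)$ at $t=0$ is $\nabla^{j+1}f_{p^\star}(v,\ldots,v,\cdot)$. Hence
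\[
\omega(v)=\Hs v+\frac1{m!}\nabla^{m+1}f_{p^\star}(v,\ldots,v,\cdot)+O(\|v\|^{m+1}).
\]
Differentiating $\omega(tv)$ at $t=1$ gives $D\omega(v)v=\nabla^2f_p(Z,\tau\,\cdot)$. By the Newton equation,
\[
\nabla^2f_p(X_p+Z,\tau\,\cdot)=D\omega(v)v-\omega(v)
=\frac{m-1}{m!}\nabla^{m+1}f_{p^\star}(v,\ldots,v,\cdot)+O(\|v\|^{m+1}).
\]
In the chart, $\tau=\mathbf I+O(\|e\|)$, $\nabla^2f_p=\Hs+O(\|e\|)$ and $v=e+O(\|e\|^2)$. Since $\exp_p(-Z)=p^\star$, we also have $N_f(\xi)-\xi^\star=(\mathbf I+O(\|e\|))(X_p+Z)$. This proves \eqref{eq:error}.

If \eqref{eq:vanish} fails, apply \eqref{eq:error} with $m$ replaced by the smallest $j$ for which it fails. The order is then exactly $j<m$.
\end{proof}

\begin{corollary}\label{cor:cubic}
With any second-order retraction, the order at $p^\star$ is at least two. It is at least three if and only if $\nabla^3f_{p^\star}=0$. This tensor is totally symmetric, and
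\begin{equation}\label{eq:third}
\nabla^3f_{p^\star}(v,v,v)=D^3f(v,v,v)-3\Hs\bigl(\Gamma(v,v),v\bigr).
\end{equation}
\end{corollary}

\begin{proof}
Replacing $\exp$ by $R$ changes $N_f$ by $O(\|e\|^3)$, so \eqref{eq:error} remains valid for $m=2$. Total symmetry follows from \eqref{eq:ricci1} and $df_{p^\star}=0$. Equation~\eqref{eq:third} is the third derivative of $f$ along the geodesic with initial velocity $v$.
\end{proof}

\subsection{Termination in one step}

The next statement is evident for a flat connection. We need it for connections with curvature.

\begin{proposition}\label{prop:onestep}
If $f$ is a polynomial of degree at most two along every geodesic, then the geodesic method terminates in one step at every nondegenerate minimizer of $f$.
\end{proposition}

\begin{proof}
Take $\gamma$, $p$ and $Z$ as in the proof of Proposition~\ref{prop:error}, and fix $w\in T_p\M$. The geodesics $\gamma_s(t)=\exp_p((t-1)(Z+sw))$ satisfy $\gamma_0=\gamma$. Their variation field $J$ has $J(1)=0$ and $J'(1)=w$, and the Jacobi equation gives $J''(1)=0$.

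The function $h(t)=df(J(t))=\partial_sf(\gamma_s(t))|_{s=0}$ is a polynomial of degree at most two. It vanishes at $t=0$ because $df_{p^\star}=0$, and at $t=1$ because $J(1)=0$. Thus $h$ is a multiple of $t(t-1)$, so $h''(1)=2h'(1)$. On the other hand, $h'(1)=df_p(w)$ and $h''(1)=2\nabla^2f_p(Z,w)$. Since $w$ is arbitrary, $X_p=-Z$, and therefore $N_f(p)=p^\star$.
\end{proof}

\subsection{A fourth-order equation on dually flat manifolds}\label{sec:algebra}

Let $\Theta\subset\R^n$ be open and connected, and let $\psi:\Theta\to\R$ satisfy $\G=D^2\psi\succ0$. At each $\theta$, define a commutative product of vectors by
\[
xy=\G^{-1}D^3\psi(x,y,\cdot),\qquad v^2=vv,\qquad v^3=vv^2,\qquad L_xy=xy.
\]
The product need not be associative. The form $\langle xy,z\rangle=D^3\psi(x,y,z)$ is totally symmetric, so each $L_x$ is self-adjoint. For constant vectors $u,x,y$, differentiation in $\theta$ gives
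\begin{equation}\label{eq:dprod}
\partial_u\langle x,y\rangle=\langle u,xy\rangle,\qquad
\partial_u(xy)=\G^{-1}D^4\psi(u,x,y,\cdot)-u(xy).
\end{equation}
The cubic error term will be a multiple of
\begin{equation}\label{eq:Lambda}
\Lambda_\theta(v)=5v^3-3\,\G^{-1}D^4\psi(v,v,v,\cdot).
\end{equation}

\begin{lemma}\label{lem:diag}
Suppose that $\Lambda_\theta=0$ for all $\theta\in\Theta$. Then at each $\theta$ there is a $g$-orthonormal basis in which $D^3\psi(v,v,v)=\sum_it_iv_i^3$ with all $t_i\ge0$.
\end{lemma}

\begin{proof}
\noindent\textbf{Step 1: Derive an identity from the symmetry of $D^5\psi$.}
Polarizing $\Lambda=0$ gives $\G^{-1}D^4\psi(u,x,y,\cdot)=\frac59[u(xy)+(ux)y+x(uy)]$. By \eqref{eq:dprod},
\begin{equation}\label{eq:flow}
\partial_u(xy)=\tfrac19\,u(xy)+\tfrac59\bigl[(ux)y+x(uy)-u(xy)\bigr].
\end{equation}
We differentiate $D^4\psi(v,v,v,v)=\frac53\langle v^2,v^2\rangle$ in $\theta$ and obtain
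\[
D^5\psi(u,v,v,v,v)=\tfrac5{27}\langle u,\;v^2v^2+20\,vv^3\rangle.
\]
For $u=v$ this says $D^5\psi(v,v,v,v,v)=\frac5{27}\cdot21\langle v^2,v^3\rangle$. Differentiating the last identity with respect to $v$ in the direction $u$ yields
\[
5D^5\psi(u,v,v,v,v)=\tfrac5{27}\cdot21\langle u,\;v^2v^2+4\,vv^3\rangle.
\]
Comparison gives $5(v^2v^2+20vv^3)=21(v^2v^2+4vv^3)$, that is,
\begin{equation}\label{eq:power}
vv^3=v^2v^2\qquad\text{for all }v\text{ and all }\theta.
\end{equation}

\noindent\textbf{Step 2: Differentiate this identity.}
Since \eqref{eq:power} holds at every $\theta$, the first variation of $vv^3-v^2v^2$ vanishes when the product is varied by \eqref{eq:flow}. The bracket in \eqref{eq:flow} is the derivative at $t=0$ of the products
\[
(x,y)\mapsto \exp(-tL_u)\bigl[(\exp(tL_u)x)(\exp(tL_u)y)\bigr].
\]
These are isomorphic to the given product and so satisfy \eqref{eq:power}. The bracket therefore contributes nothing, and the variation by $u(xy)$ alone must vanish:
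\[
u(vv^3)+v(uv^3)+v\bigl(v(uv^2)\bigr)-u(v^2v^2)-2v^2(uv^2)=0.
\]
If $v^2=v$, this reduces to $L_v^3u=L_v^2u$. Hence every eigenvalue of $L_v$ is $0$ or $1$ whenever $v$ is idempotent.

\noindent\textbf{Step 3: Split off one direction at a time.}
We use the familiar device of maximizing a cubic form~\cite{Ejiri}. Let $W$ be a subspace closed under the product, initially the whole space. If $\langle v^2,v\rangle$ vanishes on $W$, choose any orthonormal basis of $W$ and stop. Otherwise, let $a$ maximize it on the unit sphere of $W$, with maximum $t>0$. The first- and second-order conditions for a maximum are
\[
a^2=ta,\qquad \langle aw,w\rangle\le\tfrac t2\langle w,w\rangle\quad\text{for }w\in W'=W\cap a^\perp.
\]
Thus $a/t$ is idempotent, and the self-adjoint operator $L_{a/t}$ preserves $W'$ with eigenvalues at most $1/2$ there. By Step~2, $aW'=0$. For $x,y\in W'$ we get $\langle xy,a\rangle=\langle x,ay\rangle=0$, so $W'$ is closed under the product. Repeating the argument on $W'$ produces the required basis.
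\end{proof}

\section{Convergence analysis}

We first attain every order, by adapting the connection to the objective or the retraction to the divergence. We then determine what a fixed connection can achieve.

\subsection{Arbitrary order for general objectives}

\begin{theorem}\label{thm:general}
Fix a chart, a metric $g$ and an integer $m\ge3$. For every smooth $f$ there is a statistical connection for $g$, defined wherever $D^2f\succ0$, with the following properties.
\begin{enumerate}
\item[(i)] Its coefficients at $\xi$ are smooth functions of $\G$, $D\G$ and $Df,\ldots,D^mf$ at $\xi$. These functions do not depend on $f$ and are given by a finite recursion.
\item[(ii)] The coordinate method \eqref{eq:coord} has order at least $m$ at every nondegenerate minimizer of $f$ in the chart.
\end{enumerate}
No update $\xi\mapsto\Phi(\xi,Df(\xi),\ldots,D^mf(\xi))$, with $\Phi$ smooth where $D^2f\succ0$, has order at least $m+1$ for all smooth $f$.
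\end{theorem}

\begin{proof}
In this proof, $\Hs=D^2f(\xi)$ is evaluated at the current point. We regard
\[
z=(\G,\Gamma^{\mathrm{LC}},\Hs,D^3f,\ldots,D^mf)\quad\text{and}\quad s=-\Hs^{-1}Df
\]
as independent variables. Everything below is smooth in $z$, so the remainders in $s$ are locally uniform in $z$.

\noindent\textbf{Step 1: Identify the step to be reproduced.}
For small $s$, let $\delta(s)$ be the small solution of
\[
\Hs\delta+\sum_{j=2}^{m-1}\frac1{j!}D^{j+1}f(\delta,\ldots,\delta,\cdot)=\Hs s.
\]
It is smooth in $(z,s)$ by the implicit function theorem. The Taylor expansion of $Df(\xi^\star)=0$ about $\xi$ shows that $\xi^\star-\xi$ solves the same equation up to $O(\|e\|^m)$. At the actual values of $z$ and $s$, we therefore have
\begin{equation}\label{eq:schroeder}
s=O(\|e\|),\qquad \xi+\delta(s)=\xi^\star+O(\|e\|^m).
\end{equation}

\noindent\textbf{Step 2: Compute the effect of a change of connection.}
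Let $C(s)$ be a polynomial in $s$ with values in the symmetric $3$-tensors, and put $\Gamma=\Gamma^{\mathrm{LC}}+\G^{-1}C(s)$. The step $\sigma_C(s)$ of the coordinate method is determined by
\begin{equation}\label{eq:sigma}
\Hs(\beta,\cdot)+\Hs\bigl(s,\Gamma(\beta,\cdot)\bigr)=\Hs(s,\cdot),\qquad
\sigma_C(s)=\beta-\tfrac12\Gamma(\beta,\beta).
\end{equation}
In particular, $\beta=s+O(\|s\|^2)$. With $\mathbf A=\G^{-1}\Hs$, define an operator on symmetric $3$-tensors by
\[
(\mathcal LC)(u,v,w)=C(\mathbf Au,v,w)+C(u,\mathbf Av,w)+C(u,v,\mathbf Aw).
\]
The matrix $\mathbf A$ is diagonalizable with eigenvalues $\lambda_i>0$. In an eigenbasis, $\mathcal L$ multiplies $C_{ijl}$ by $\lambda_i+\lambda_j+\lambda_l$, so $\mathcal L$ is invertible.

Now add to $C$ a homogeneous term $C'$ of degree $k-2$, where $k\ge2$. By \eqref{eq:sigma}, up to $O(\|s\|^{k+1})$, the quantity $\Hs(\beta,w)$ changes by $-C'(s)(\mathbf As,s,w)$, and $\Hs(\Gamma(\beta,\beta),w)$ changes by $C'(s)(s,s,\mathbf Aw)$. Consequently,
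\begin{equation}\label{eq:change}
\Hs(\sigma_{C+C'}-\sigma_C)=-\tfrac12\bigl(\mathcal LC'(s)\bigr)(s,s,\cdot)+O(\|s\|^{k+1}).
\end{equation}

\noindent\textbf{Step 3: Remove the discrepancy degree by degree.}
For $C=0$, expanding \eqref{eq:sigma} gives $\Hs(\sigma_0-\delta)=\frac12S_0(s,s,\cdot)+O(\|s\|^3)$, where
\begin{align*}
S_0(u,v,w)={}&D^3f(u,v,w)-\Hs\bigl(u,\Gamma^{\mathrm{LC}}(v,w)\bigr)\\
&-\Hs\bigl(v,\Gamma^{\mathrm{LC}}(u,w)\bigr)-\Hs\bigl(w,\Gamma^{\mathrm{LC}}(u,v)\bigr)
\end{align*}
is totally symmetric. By \eqref{eq:change}, the choice $C=\mathcal L^{-1}S_0$ removes the quadratic term.

Suppose that $3\le k<m$ and that $\Hs(\sigma_C-\delta)=\rho(s)+O(\|s\|^{k+1})$, with $\rho$ homogeneous of degree $k$. The covector $\rho$ need not be a gradient, but it can still be written in the form required by \eqref{eq:change}. Put $\phi(s)=\sum_is_i\rho_i(s)$ and, with derivatives taken in $s$,
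\[
S_{ijl}(s)=\frac{\partial_i\partial_j\rho_l+\partial_j\partial_l\rho_i+\partial_l\partial_i\rho_j-\frac2k\,\partial_i\partial_j\partial_l\phi}{(k-1)(k-2)}.
\]
This tensor is totally symmetric and homogeneous of degree $k-2$. By Euler's identity, the contraction of the numerator with $s_is_j$ equals
\[
k(k-1)\rho_l+2(k-1)(\partial_l\phi-\rho_l)-2(k-1)\partial_l\phi=(k-1)(k-2)\rho_l.
\]
Thus $S(s)(s,s,\cdot)=\rho(s)$, and adding $C'=2\mathcal L^{-1}S$ removes the term of degree $k$. When all degrees below $m$ have been treated, $\sigma_C-\delta=O(\|s\|^m)$. Substituting the actual values of $z$ and $s$ defines a smooth statistical connection satisfying (i), and \eqref{eq:schroeder} gives (ii).

\noindent\textbf{Step 4: Prove optimality.}
The bound is the analogue of the classical one for one-point iterations~\cite{Traub}. Consider
\[
f_{\pm,\varepsilon}(\xi)=\tfrac12\|\xi\|^2\pm(\xi_1-\varepsilon)^{m+1}
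\]
near $\xi=0$, after a translation of the chart. The updates and the minimizers depend smoothly on $\varepsilon$. If the order were at least $m+1$, Taylor's theorem would make the error constant uniform for small $\varepsilon$. At $(\varepsilon,0,\ldots,0)$ the two functions have the same derivatives up to order $m$, so their common update would lie within $O(\varepsilon^{m+1})$ of both minimizers. But the first coordinates of the minimizers are $\mp(m+1)(-\varepsilon)^m(1+o(1))$, a contradiction.
\end{proof}

If $\G=D^2f$, then $S_0=-\frac12D^3f$ and $\mathcal L$ is multiplication by $3$. The connection for $m=3$ is then $\Gamma=\frac13\G^{-1}D^3f$, which is the $1/3$-connection used in~\cite{ZYS}.

\subsection{Arbitrary order for divergences}

For the objectives $f_q=\Dv(\cdot\|q)$, the whole geometry can be chosen independently of the target $q$. The target then enters the iteration only through the first two derivatives of $f_q$ at the current point.

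\begin{theorem}\label{thm:div}
Let $\Dv$ be any divergence, and fix a chart.
\begin{enumerate}
\item[(i)] For each $m\ge3$ there is a second-order retraction $R^{[m]}$ for $\nabla^{(1/3)}$, polynomial in $\beta$ of degree at most $m-1$, such that \eqref{eq:newton} applied to $f_q$ has order at least $m$ at $q$, for every $q$ in the chart. The retraction $R^{[3]}$ is the coordinate retraction.
\item[(ii)] If a statistical connection for $g$ differs from $\nabla^{(1/3)}$ at $q$, then its order for $f_q$ at $q$ is exactly two, with every second-order retraction.
\end{enumerate}
\end{theorem}

\begin{proof}
\noindent\textbf{Step 1: Compute the third derivative.}
We differentiate the first formula in \eqref{eq:eguchi} along the diagonal and then use duality. At $q$, this gives
\begin{align*}
D^3f_q(v,v,v)&=(\partial_vg)(v,v)+\langle\Gamma^{(1)}(v,v),v\rangle\\
&=\langle2\Gamma^{(1)}(v,v)+\Gamma^{(-1)}(v,v),v\rangle
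=3\langle\Gamma^{(1/3)}(v,v),v\rangle.
\end{align*}
Every statistical connection has the form $\Gamma^{(1/3)}+\G^{-1}C$ with $C$ totally symmetric. By \eqref{eq:third}, it satisfies $\nabla^3f_q=-3C$ at $q$. Corollary~\ref{cor:cubic} now proves (ii), and it shows that the coordinate method for $\nabla^{(1/3)}$ has order at least three.

\noindent\textbf{Step 2: Recover the target from the Newton direction.}
Let $\beta(\xi,\zeta)$ be the $\nabla^{(1/3)}$-Newton direction at $\xi$ when the target has coordinates $\zeta$. It is smooth near the diagonal, and $\beta(\xi,\zeta)=\zeta-\xi+O(\|\zeta-\xi\|^2)$. By the inverse function theorem, there is a smooth map $\Psi$ with
\[
\Psi\bigl(\xi,\beta(\xi,\zeta)\bigr)=\zeta,\qquad \Psi(\xi,\beta)=\xi+\beta+O(\|\beta\|^2).
\]
Define $R^{[m]}_\xi$ as the Taylor polynomial of degree $m-1$ of $\Psi(\xi,\cdot)$ at $0$. Its coefficients are obtained by series reversion from finitely many derivatives of $\Dv$ at $(\xi,\xi)$. By Taylor's theorem,
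\[
R^{[m]}_\xi\bigl(\beta(\xi,\zeta)\bigr)=\zeta+O(\|\xi-\zeta\|^m).
\]

\noindent\textbf{Step 3: Verify that the retraction is of second order.}
The difference between $R^{[3]}_\xi$ and the coordinate retraction is a homogeneous quadratic map $Q_\xi$. Both retractions give order at least three, so $Q_\xi(\beta(\xi,\zeta))=O(\|\xi-\zeta\|^3)$ for each fixed $\zeta$. Put $\xi=\zeta-tv$, divide by $t^2$ and let $t\to0$. We find $Q_\zeta(v)=0$ for all $\zeta$ and $v$, which completes the proof.
\end{proof}

In the setting of Section~\ref{sec:algebra}, consider the potential-based objectives
\begin{equation}\label{eq:potential}
f_{\mathbf c}(\theta)=\psi(\theta)-\mathbf c^\top\theta,\qquad \mathbf c=D\psi(\theta^\star),\quad\theta^\star\in\Theta.
\end{equation}
Up to a constant, $f_{\mathbf c}$ is the Bregman divergence of $\psi$ with target $\theta^\star$. For this divergence, $\Gamma^{(1/3)}(x,y)=\frac13xy$. The first correction to the algorithm of~\cite{ZYS} has a closed form.

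\begin{corollary}\label{cor:quartic}
For the objectives \eqref{eq:potential} and the connection $\nabla^{(1/3)}$, the update
\begin{equation}\label{eq:quartic}
R^{[4]}_\theta(\beta)=\theta+\beta-\tfrac16\beta^2+\tfrac1{18}\Lambda_\theta(\beta)
\end{equation}
has order at least four. The coordinate method in $\theta$ has the error $\frac1{18}\Lambda_{\theta^\star}(e)+O(\|e\|^4)$, and the geodesic method has the error $\frac1{27}\Lambda_{\theta^\star}(e)+O(\|e\|^4)$.
\end{corollary}

\begin{proof}
With $s=\G^{-1}(\mathbf c-D\psi(\theta))$, the Newton equation reads $\beta+\frac13s\beta=s$. Hence
\[
s=(\mathbf I-\tfrac13L_\beta)^{-1}\beta=\beta+\tfrac13\beta^2+\tfrac19\beta^3+O(\|\beta\|^4).
\]
Reverting the Taylor series of $D\psi(\theta^\star)=\mathbf c$ about $\theta$ gives
\begin{align*}
\theta^\star-\theta&=s-\tfrac12s^2+\tfrac12s^3-\tfrac16\G^{-1}D^4\psi(s,s,s,\cdot)+O(\|s\|^4)\\
&=\beta-\tfrac16\beta^2+\tfrac1{18}\Lambda_\theta(\beta)+O(\|\beta\|^4).
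\end{align*}
Since $\beta=-e+O(\|e\|^2)$, the first two claims follow. A geodesic satisfies $\ddot\theta=-\frac13\dot\theta^2$, so \eqref{eq:dprod} yields
\begin{equation}\label{eq:jerk}
\dddot\theta=\tfrac19\Lambda_\theta(\dot\theta).
\end{equation}
The exponential map thus exceeds the coordinate retraction by $\frac1{54}\Lambda_\theta(\beta)+O(\|\beta\|^4)$. The last claim follows from $\frac1{18}-\frac1{54}=\frac1{27}$.
\end{proof}

\subsection{A gap theorem for data-independent connections}

An empirical risk is a linear combination of the losses of single observations. This leads us to linear spaces of objectives. No metric is needed here, and $\nabla$ may be any torsion-free connection.

\begin{definition}[Regular space of objectives]
Let $V$ be a linear space of smooth functions on $\M$ that contains the constants, and put $V_p=\{f\in V:df_p=0\}$. We call $V$ \emph{regular} if, for every $p$, the differentials $df_p$ with $f\in V$ span the cotangent space, and $p$ is a nondegenerate minimizer of some member of $V$.
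\end{definition}

The space $V$ may have infinite dimension.

\begin{theorem}\label{thm:gap}
Let $V$ be regular, and let $\nabla$ be a connection on $\M$.
\begin{enumerate}
\item[(i)] With any second-order retraction, the order on $V$ is at least three if and only if there is a tensor field $B$ such that
\begin{equation}\label{eq:B}
\nabla^3f(u,v,w)=df\bigl(B(u,v,w)\bigr)\qquad\text{for all }f\in V.
\end{equation}
In that case, $\dim(V/\R)\le n(n+3)/2$.
\item[(ii)] For the geodesic method, the following are equivalent:
\begin{enumerate}
\item[(a)] the order on $V$ is at least four;
\item[(b)] every $f\in V$ is a polynomial of degree at most two along every geodesic;
\item[(c)] the method terminates in one step on $V$.
\end{enumerate}
\end{enumerate}
In particular, on $V$ the geodesic method has order exactly two, has order exactly three, or terminates in one step.
\end{theorem}

\begin{proof}
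\noindent\textbf{Step 1: Characterize cubic convergence.}
If \eqref{eq:B} holds, then $\nabla^3f$ vanishes at critical points, and Corollary~\ref{cor:cubic} applies. Conversely, assume that the order is at least three. Fix $p$ and choose $f_0\in V_p$ with positive definite Hessian at $p$. For any $h\in V_p$ and large $\lambda$, both $f_0$ and $h+\lambda f_0$ have a nondegenerate minimum at $p$. Corollary~\ref{cor:cubic} gives $\nabla^3h_p=0$.

The linear map $f\mapsto\nabla^3f_p$ therefore factors uniquely through the surjection $f\mapsto df_p$, and this defines $B_p$. Near $p$, some $f^1,\ldots,f^n\in V$ form a chart. In that chart the components of $B$ are $\nabla^3f^i$, so $B$ is smooth.

\noindent\textbf{Step 2: Bound the dimension.}
By \eqref{eq:B}, the pair $(df,\nabla^2f)$ satisfies a homogeneous linear ordinary differential equation along every curve. If it vanishes at one point, then $f$ is constant, because $\M$ is connected. Hence $\dim(V/\R)\le n+n(n+1)/2$.

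\noindent\textbf{Step 3: Show that (a) implies (b).}
Fix $p$ and $f_0$ as in Step~1, and put $\Hs=(\nabla^2f_0)_p$ and $F=(\nabla^4f_0)_p$. Differentiating \eqref{eq:B} at the critical point $p$ gives
\begin{equation}\label{eq:F}
F(x,u,v,w)=\Hs\bigl(x,B(u,v,w)\bigr).
\end{equation}
By Proposition~\ref{prop:error} and the symmetry in the last two arguments,
\[
F(v,v,v,w)=F(v,v,w,v)=0\qquad\text{for all }v,w.
\]
We move $w$ to the first position. Let $K$ be the curvature tensor, and put $r=\Hs(v,K(w,v)v)$. The covariant derivative of \eqref{eq:ricci1} and the identity \eqref{eq:ricci2} give, in turn,
\[
F(v,w,v,v)=F(v,v,w,v)-r=-r,\qquad F(w,v,v,v)=F(v,w,v,v)-2r=-3r.
\]
The quartic form $F(v,v,v,v)$ is identically zero. Its derivative in the direction $w$ is the sum of the four values just computed, namely $-4r$. Thus $r=0$ and $F(w,v,v,v)=0$.

Since $\Hs$ is nondegenerate, \eqref{eq:F} gives $B(v,v,v)=0$. This holds at every $p$, and $B$ does not depend on the objective. For every $f\in V$ and every geodesic $\gamma$, we conclude that
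\[
(f\circ\gamma)'''=df\bigl(B(\dot\gamma,\dot\gamma,\dot\gamma)\bigr)=0.
\]

\noindent\textbf{Step 4: Close the cycle.}
Proposition~\ref{prop:onestep} shows that (b) implies (c), and (c) implies (a) by definition.
\end{proof}

We now apply the theorem to maximum likelihood estimation. Let $\pi(x;\cdot)$ be positive densities parametrized by $\M$, smooth in the parameter for each observation $x$, and put $\ell_x=\log\pi(x;\cdot)$. We call the model \emph{regular} if, at each parameter value, the following expectations exist and satisfy the usual identities:
\begin{equation}\label{eq:bartlett}
\E[D\ell_x]=0,\qquad -\E[D^2\ell_x]=\E[D\ell_x\otimes D\ell_x]\succ0.
\end{equation}
Let $\mathcal F$ be the family of the functions $-\sum_{a=1}^N\ell_{x_a}$, over all finite samples.

\begin{corollary}\label{cor:models}
Consider a regular model and a connection that does not depend on the sample.
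\begin{enumerate}
\item[(i)] If the order on $\mathcal F$ is at least three for some second-order retraction, then the model is a possibly curved exponential family:
\[
\log\pi(x;p)=T_0(x)+\sum_{j=1}^dT_j(x)\phi_j(p),\qquad d\le\frac{n(n+3)}2.
\]
\item[(ii)] If the geodesic method has order at least four on $\mathcal F$, then it terminates in one step, and every $\ell_x$ is a quadratic polynomial in normal coordinates about any point.
\end{enumerate}
Conversely, if all $\ell_x$ are quadratic in a chart, the flat connection of that chart gives termination in one step.
\end{corollary}

\begin{proof}
Let $V$ be spanned by the constants and the functions $\ell_x$, and fix $p$. By Richter's theorem (see the Appendix), the expectations in \eqref{eq:bartlett} at $p$ equal finite sums over points $x_a$ with weights $w_a>0$. Then $f_0=-\sum_aw_a\ell_{x_a}$ has a nondegenerate minimum at $p$, and the differentials of the $\ell_{x_a}$ span the cotangent space. Thus $V$ is regular.

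Let $m=3$ in case (i) and $m=4$ in case (ii). By hypothesis, \eqref{eq:vanish} holds at the nondegenerate minimizers of members of $\mathcal F$. By scaling, it holds for combinations of the $-\ell_x$ with positive rational weights. A nondegenerate minimizer varies continuously with the weights, so it holds for positive real weights as well.

Take $h\in V_p$. Add the observations that occur in $h$ to the list $(x_a)$, giving the new ones small positive weights. Since the original differentials span, a small change of the original weights keeps $p$ a nondegenerate minimizer of $f_0$. For small $\varepsilon>0$, both $f_0$ and $f_0+\varepsilon h$ now have positive weights and a nondegenerate minimum at $p$. Condition \eqref{eq:vanish} is linear in the function, so it holds for $h$.

Hence the order on $V$ is at least $m$, and Theorem~\ref{thm:gap} applies. In (i), let the $\phi_j$ represent a basis of $V/\R$. In (ii), a smooth function of degree at most two on each ray from the origin equals its second-order Taylor polynomial. The converse is the exactness of Newton's method for quadratic functions.
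\end{proof}

\subsection{Exact order on dually flat manifolds}

For potential-based objectives, each alternative of the gap theorem can be identified. The result also covers the coordinate method.

\begin{theorem}\label{thm:flat}
Let $\Theta\subset\R^n$ be open and connected, let $\G=D^2\psi\succ0$, and let $\nabla$ be a statistical connection for this metric. Use either the coordinate method in $\theta$ or the geodesic method on the family \eqref{eq:potential}.
\begin{enumerate}
\item[(i)] If $\nabla\ne\nabla^{(1/3)}$, the order is exactly two.
\item[(ii)] Suppose that $\nabla=\nabla^{(1/3)}$ and that, after an invertible affine change of $\theta$ and the addition of an affine function,
\begin{equation}\label{eq:normalform}
\psi(\theta)=-\sum_{i=1}^r\sqrt{-2\theta_i}+\frac12\sum_{i=r+1}^n\theta_i^2
\end{equation}
for some $0\le r\le n$. Then the method terminates in one step.
\item[(iii)] In all other cases, the order is exactly three. If in addition $\psi$ is real analytic, the order is exactly three at almost every $\theta^\star$.
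\end{enumerate}
\end{theorem}

The summands in \eqref{eq:normalform} are the log-partition functions of the inverse Gaussian family with fixed shape and the Gaussian family with fixed variance.

\begin{proof}
Part (i) follows from Theorem~\ref{thm:div}. Let $\nabla=\nabla^{(1/3)}$.

\noindent\textbf{Step 1: Reduce to the equation $\Lambda\equiv0$.}
By Corollary~\ref{cor:quartic}, both methods have order exactly three at $\theta^\star$ if $\Lambda_{\theta^\star}\neq0$, and order at least four otherwise. If $\psi$ is analytic and $\Lambda\not\equiv0$, the zero set of $\theta\mapsto\Lambda_\theta$ has measure zero.

Suppose that $\Lambda\equiv0$. By \eqref{eq:jerk}, the exponential map equals the coordinate retraction near the zero section. The space $V=\operatorname{span}\{1,\theta_1,\ldots,\theta_n,\psi\}$ is regular. Up to constants, its members with a nondegenerate minimizer are positive multiples of the $f_{\mathbf c}$. By Theorem~\ref{thm:gap}, both methods terminate in one step, and $\psi$ is quadratic along geodesics. It remains to prove that $\Lambda\equiv0$ is equivalent to \eqref{eq:normalform}.

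\noindent\textbf{Step 2: Verify the listed potentials.}
The equation $\Lambda\equiv0$ is invariant under the changes allowed in (ii). For a sum of functions of one variable, it reads $5(\psi''')^2=3\psi''\psi''''$ for each summand. This holds for $\theta^2/2$. For $-\sqrt y$ with $y=-2\theta$, the second, third and fourth derivatives in $\theta$ are $y^{-3/2}$, $3y^{-5/2}$ and $15y^{-7/2}$, so it holds again.

\noindent\textbf{Step 3: Obtain the local normal form.}
Assume $\Lambda\equiv0$ and fix a point of $\Theta$. By Lemma~\ref{lem:diag}, we may normalize so that the point is $0$ and
\[
\psi(0)=0,\quad D\psi(0)=0,\quad\G(0)=\mathbf I,\quad D^3\psi(0)(v,v,v)=\sum_it_iv_i^3.
\]
Let $x$ denote the normal coordinates at $0$. Since $\theta$ and $\psi$ are quadratic along geodesics, their second-order expansions are exact:
\[
\theta_i=x_i-\frac{t_i}6x_i^2,\qquad\psi=\frac12\sum_ix_i^2.
\]
If $t_i=0$, then $x_i^2/2=\theta_i^2/2$. If $t_i>0$, solving for $x_i$ gives
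\[
\frac{x_i^2}2=\frac9{t_i^2}-\frac{3\theta_i}{t_i}-\frac9{t_i^2}\sqrt{1-\frac{2t_i\theta_i}3}.
\]
After an affine change of each coordinate and the removal of an affine function, this is \eqref{eq:normalform} near the chosen point.

\noindent\textbf{Step 4: Extend the normal form to $\Theta$.}
Step~3 applies at every point, so $\psi$ is real analytic on $\Theta$. Fix the coordinates obtained at one point. By analytic continuation, \eqref{eq:normalform} holds on the connected component $U$ of $\Theta\cap\{\theta_1<0,\ldots,\theta_r<0\}$ that contains this point. A boundary point of $U$ in $\Theta$ would have $\theta_i=0$ for some $i\le r$. Then $D\psi$ would be unbounded near that point, which is impossible. Since $\Theta$ is connected, $U=\Theta$.
\end{proof}

\section{Examples}

\subsection{Example 1: Log-linear models}

For the Boltzmann machine, an empirical order close to three is reported in~\cite{ZYS}. We show that the order is exactly three for every target. Let $v$ be the direction of a bias parameter, so that the corresponding statistic is a Bernoulli variable. Its cumulants satisfy
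\[
0<\kappa_2\le\tfrac14,\qquad\kappa_3^2=\kappa_2^2(1-4\kappa_2),\qquad\kappa_4=\kappa_2(1-6\kappa_2).
\]
The Cauchy--Schwarz inequality gives $\langle v^2,v^2\rangle\ge\kappa_3^2/\kappa_2$. Therefore
\[
\langle v,\Lambda_\theta(v)\rangle=5\langle v^2,v^2\rangle-3\kappa_4\ge2\kappa_2(1-\kappa_2)>0
\]
at every $\theta$. The update \eqref{eq:quartic} raises the order to at least four. The only new derivative it needs is the vector
\[
D^4\psi(\beta,\beta,\beta,\cdot)=\E[(\beta^\top Y)^3Y]-3(\beta^\top\G\beta)\,\G\beta,
\]
where $Y$ is the centered sufficient statistic.

\subsection{Example 2: The Cauchy location model}

Here $\ell_x(\xi)=-\log(1+(x-\xi)^2)$ up to a constant. The derivatives of these functions have poles at the distinct points $x\pm\mathrm i$, so they are linearly independent. By Corollary~\ref{cor:models}, every data-independent connection has order exactly two on some sample. By Corollary~\ref{cor:cubic}, the same is true for an open set of samples of that size. Theorem~\ref{thm:general} nevertheless gives any prescribed order once the connection may use the data. That theorem applies equally to the regularized, $\alpha$-divergence and Beta mixture objectives of~\cite{ZYS}, at their nondegenerate minimizers.

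\subsection{Example 3: Quadratic forms on the sphere}

Let $V$ consist of the quadratic forms on $\R^{n+1}$ restricted to the unit sphere, and use the Levi-Civita connection. This space is regular. Along a unit-speed great circle, each member has the form $a+b\cos2t+c\sin2t$. Its third derivative vanishes at critical points, which recovers Smith's cubic convergence~\cite{Smith}. Condition (b) of Theorem~\ref{thm:gap} fails, so the order on $V$ is exactly three. Since $\dim(V/\R)=n(n+3)/2$, the dimension bound is attained.

\section{Discussion}

Two hypotheses in the preceding results cannot be removed. First, part (ii) of Theorem~\ref{thm:gap} concerns the exponential map. In Example~1, the retraction \eqref{eq:quartic} gives order four although condition (b) fails. An accurate approximation of the geodesics is therefore not the best retraction for this problem. By \eqref{eq:quartic} and \eqref{eq:jerk}, the cubic term that gives order four is three times that of the exponential map.

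Second, Theorem~\ref{thm:flat} concerns statistical connections for the Hessian metric. Consider
\[
\psi(\theta)=-\sqrt{-2\theta_1-\theta_2^2}\qquad\text{on }\{2\theta_1+\theta_2^2<0\}.
\]
Its gradient is unbounded near every point of a parabola, so it is not of the form \eqref{eq:normalform}. In Theorem~\ref{thm:flat}, every statistical connection thus has order at most three. In the chart $(\psi,\theta_2)$, however, $\theta_1=-(\psi^2+\theta_2^2)/2$, and every $f_{\mathbf c}$ is quadratic. The geodesic method for the flat connection of this chart terminates in one step.

All our results are local. They assume smooth objectives, whereas~\cite{ZYS} works with finitely many derivatives. Higher order also requires higher derivatives, and we make no claim about running time or about the size of the domain of convergence.

\section{Conclusion}

The dual Riemannian Newton method attains every order of convergence, through an adapted dualistic structure for a general objective and through a target-independent polynomial retraction for a divergence. When a connection is fixed for a whole statistical model and the iteration follows its geodesics, only three behaviors are possible: order two, order three, and termination in one step. On dually flat manifolds, the $1/3$-connection is the only statistical connection that exceeds order two. With the coordinate or geodesic retraction, it exceeds order three only for Gaussian and inverse Gaussian potentials and their sums.

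\section{Appendix}

We state the standard results used above.

\emph{Ricci identities and Jacobi fields}~\cite{KN}. Let $\nabla$ be torsion-free, with curvature $K(u,v)=\nabla_u\nabla_v-\nabla_v\nabla_u-\nabla_{[u,v]}$. For every smooth $f$,
\begin{align}
\nabla^3f(u,v,w)-\nabla^3f(v,u,w)&=-df\bigl(K(u,v)w\bigr),\label{eq:ricci1}\\
\nabla^4f(x,u,v,w)-\nabla^4f(u,x,v,w)&=-\nabla^2f\bigl(K(x,u)v,w\bigr)-\nabla^2f\bigl(v,K(x,u)w\bigr).\label{eq:ricci2}
\end{align}
The variation field $J$ of a smooth family of geodesics satisfies the Jacobi equation $J''=-K(J,\dot\gamma)\dot\gamma$, where primes denote covariant derivatives along $\gamma$.

\emph{Richter's theorem}~\cite{Richter}. If $U$ is an integrable function from a probability space to $\R^k$, then $\E[U]=\sum_aw_aU(x_a)$ for finitely many points $x_a$ and positive weights $w_a$.

\end{document}
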